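# Backlog Awareness in Large D2D Networks: Optimal Excess Age under Tight Delay Constraints and a Transition at Path-Loss Exponent Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backlog-aware random access protects a delay-sensitive link by making status-update links react to its queue length. We determine how much Age of Information (AoI) this protection must cost, and how much is saved by knowing the backlog. The setting is one Bernoulli queue at a fixed load, surrounded by a static Poisson field of update links with Rayleigh fading, finitely many power levels and no acknowledgments. The mean delay may exceed its interference-free value by a fraction $\eta\to0$, and the network radius grows faster than $\eta^{-1/(\alpha-2)}$, where $\alpha>2$ is the path-loss exponent. The cost is the excess of the sum AoI over its optimum without the queue. First, we prove that the least cost over all stationary causal protocols, including centralized ones, is asymptotic to a constant times $\eta^{-2/(\alpha-2)}$. A network-wide backlog threshold costs at least a constant times the network area. Then, we show that backlog information gives an unbounded gain if and only if $\alpha\ge4$. Finally, for $\alpha<4$, we prove that the limiting gain tends to exactly $\Gamma(1+2/\alpha)^{-\alpha/(\alpha-2)}$ as the load approaches capacity. At $\alpha=3$ this factor is about $1.36$.

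## I. Introduction

Industrial Internet of Things (IIoT) networks often place many sensor-actuator pairs on one channel and let them communicate in Device-to-Device (D2D) mode. Some links report events, and every report must arrive with small delay. Others track a physical process, and only the newest sample matters. The latter are evaluated by the Age of Information (AoI) [2]. The two goals conflict, because each status update interferes with the event reports.

Farag, Stefanović and Gidlund [1] address this conflict with a backlog-aware protocol. A Poisson field of AoI-oriented links observes the queue length $Q$ of one delay-oriented link. Every AoI-oriented link transmits with probability $p_1$ when $Q=0$, with probability $p_2$ when $1\le Q\le M$, and not at all when $Q>M$. The parameters are tuned under a mean-delay constraint. This leaves open how much better another protocol could be. It also leaves open what is gained by delivering $Q$ to the whole field in every slot.

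We answer both questions for large networks under a tight delay constraint. The load is fixed, the permitted relative increase $\eta$ in mean delay tends to zero, and the network radius satisfies $R\gg\eta^{-1/(\alpha-2)}$. The AoI-oriented links use finitely many power levels and, as in [1], no acknowledgments. The *excess age* is the sum AoI minus the best sum AoI attainable without the delay-oriented link. The contributions are the following.

- We prove a lower bound of order $\eta^{-2/(\alpha-2)}$ on the excess age of every stationary causal protocol, and construct protocols that match it, including the leading constant. The protocol of [1] has excess age $\Omega(R^2)$ for every feasible choice of its parameters.
- We find the optimum among protocols that never observe the queue. It has the same order when $\alpha<4$. It is larger by a factor of order $\log^2(1/\eta)$ when $\alpha=4$, and of order $\eta^{-(\alpha-4)/(\alpha-2)}$ when $\alpha>4$. These two losses persist if the backlog is reported one slot late.
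- For $\alpha<4$, we compute the exact value of backlog information when first $\eta\to0$ and then the load approaches capacity. It is the factor $\Gamma(1+2/\alpha)^{-\alpha/(\alpha-2)}$, whatever the density, powers, link distances and capture threshold.

## II. Related Work

Access rules with a congestion threshold were studied for throughput in [3], and with a Poisson field of secondary links in [4]. The work in [1], which is the closest to ours, uses such a rule for AoI. These papers optimize the parameters of one protocol and do not bound the performance of others.

For one updating node and one queue, [5] minimizes AoI subject to stability. The recent work [6] shows that a weighted sum of age and queue length is minimized by a monotone switching curve, which it computes numerically. An age-delay tradeoff within a single stream is proved in [7]. The benefit of sensing a primary queue is examined in [8] for the throughput of one secondary link. None of these models has a spatial field of updating links.

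Geometry-dependent access for AoI is studied in [9], [10], and lower bounds for random access without feedback are given in [11]. These works have no coexisting delay-constrained queue. Guard zones [12] and primary exclusive regions [13] protect a receiver by removing nearby transmitters. Our length scale $\eta^{-1/(\alpha-2)}$ comes from the same interference integral. We are not aware of an earlier converse for the setting of [1], or of the transition at $\alpha=4$.

Several tools are borrowed. The lower bound on age in terms of the update rate, and the square-root allocation of access probabilities, are standard in AoI scheduling [14]. Lemma 1 uses the drift method [15]. Cutting the plane into squares and joining local solutions follows the theory of subadditive Euclidean functionals [16].

## III. System Model

### A. Network Topology and Channel Model

The delay-oriented ($\mathrm T_D$) receiver is at the origin. Its transmitter is at $x_D$, with $|x_D|=d_D$, and uses power $P_1$ whenever its queue is nonempty. The AoI-oriented transmitters $x_i$ form a Poisson point process $\Phi$ of density $\lambda_A$ in the plane. Receiver $y_i$ is at distance $d_A$ from $x_i$, in an independent uniform direction. The network $\Phi_R$ consists of the links with $|x_i|\le R$. Positions are drawn once and then stay fixed.

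In slot $t$, link $i$ sends a fresh sample with power $a_i(t)\in\{0\}\cup\mathcal P$, where $0$ means silence. The finite set $\mathcal P$ has smallest element $P_{\min}>0$ and largest element $P$. Fading is Rayleigh and independent across slots and transmitter-receiver pairs. The path-loss exponent is $\alpha>2$, the noise power is $\sigma^2>0$, and the capture threshold is $\beta>0$. An active link $i$ therefore succeeds with probability

$$
s_i=e^{-\beta\sigma^2d_A^\alpha/a_i}\Big(1+\frac{\beta d_A^\alpha P_1\mathbf 1\{Q>0\}}{a_i|x_D-y_i|^\alpha}\Big)^{-1}\prod_{j\ne i}\Big(1+\frac{\beta d_A^\alpha a_j}{a_i|x_j-y_i|^\alpha}\Big)^{-1},\tag{1}
$$

and $s_i=0$ for a silent link. We write $g=e^{-\beta\sigma^2d_A^\alpha/P}$ and $\delta=2/\alpha$.

Let $\mu=e^{-\beta\sigma^2d_D^\alpha/P_1}<1$ and $\kappa=\beta d_D^\alpha/P_1$. The $\mathrm T_D$ link succeeds with probability

$$
\mu-\ell(a)=\mu\prod_i\big(1+\kappa a_i|x_i|^{-\alpha}\big)^{-1},
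$$

which defines the service loss $\ell(a)$. With $h=\kappa\sum_i a_i|x_i|^{-\alpha}$,

$$
\mu h/(1+h)\le\ell(a)\le\mu h.\tag{2}
$$

The lower bound remains valid if $h$ is summed over any subset of the links.

As in the Markov chain of [1], arrivals $A(t)$ are i.i.d. Bernoulli with mean $\lambda_D\in(0,\mu)$. Put $\epsilon=\mu-\lambda_D$. Let $U(t)$ be i.i.d. uniform on $[0,1]$ and independent of the arrivals, and let $\xi(t)=(A(t),U(t))$. The backlog obeys

$$
Q(t+1)=\big(Q(t)-\mathbf 1\{U(t)\le\mu-\ell(a(t))\}\big)^++A(t).\tag{3}
$$

Let $Q^0$ be the minimal stationary solution [18] of (3) with $\ell=0$. It is a function of the past of $\xi$, and its mean is $\bar q=\lambda_D(1-\lambda_D)/\epsilon$. We put $X=Q^0/\bar q$.

### B. Protocols, Average AoI and Average Delay

Given the positions, a *protocol* is a stationary process $(a,Q,\xi)$ that satisfies (3), has $\mathbb EQ<\infty$, and is causal. Causality means that, for each $t$, $(\xi(s))_{s\ge t}$ is independent of $\big((a(s),Q(s))_{s\le t},(\xi(s))_{s<t}\big)$. The AoI-oriented links have no acknowledgments or channel state information, so this process is independent of the fading at their receivers.

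A protocol may use all positions, common randomness and the whole history of the queue. Periodic schedules are included by giving them a uniform phase. Access to past values of $U$ needs no extra measurement, since they can be sampled from their conditional law given the observed service outcomes. We compare three classes:

- **Aware** (aw): all protocols.
- **Lagged** (lag): $a(t)$ is independent of $A(t-1)$. This holds whenever the backlog is learned at least one slot late.
- **Blind** (bl): the process $a$ is independent of $\xi$.

Monotonicity of (3) gives $Q\ge Q^0$. By Little's law the mean delay, service included, is $D=\mathbb EQ/\lambda_D$. Unlike [1], we therefore add no separate transmission time. The interference-free delay is $D_0=\bar q/\lambda_D$.

The average AoI of link $i$ is $\Delta_i=\mathrm{Age}(s_i)$, where

$$
\mathrm{Age}(s)=\mathbb E\sum_{n\ge0}\prod_{t=1}^n\big(1-s(-t)\big).\tag{4}
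$$

This expression keeps all temporal correlations. Two of its properties are used throughout. It is nonincreasing in $s$. Also, suppose that $s(t)$ is a function of a background process and of coins $\zeta(t)$, where the coins are i.i.d. across slots and independent of that process. Then $s(t)$ may be replaced in (4) by its average over the coins.

**Lemma 1.** *Every protocol satisfies $\epsilon(\mathbb EQ-\bar q)=\mathbb E[\ell Q]$. Hence $D\le(1+\eta)D_0$ is equivalent to*

$$
Z:=\frac{\mathbb E[\ell Q]}{\mu\kappa\bar q}\le z:=\frac{\eta\epsilon}{\mu\kappa}.\tag{5}
$$

*Proof:* See Appendix A.

**Lemma 2.** *For a stationary process $s$ with values in $[0,1]$ and a constant $u\in(0,1]$,*

$$
\mathrm{Age}(s)\ge\frac1{2\,\mathbb Es},\qquad \mathrm{Age}(us)\le\Big(\frac2u-1\Big)\mathrm{Age}(s).
$$

*Proof:* See Appendix B.

For a finite set $S$ of links, let $F(S)$ be the infimum of their sum AoI when all other links, including the $\mathrm T_D$ link, are absent. The optimal excess age of class $\bullet$ is

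$$
\mathcal E^\bullet=\inf\Big\{\sum_{i\in\Phi_R}\Delta_i:\ D\le(1+\eta)D_0\Big\}-F(\Phi_R),
$$

with the infimum over that class. Thus $0\le\mathcal E^{\rm aw}\le\mathcal E^{\rm lag}\le\mathcal E^{\rm bl}$. We study the regime

$$
\eta\to0,\qquad R\,\eta^{1/(\alpha-2)}\to\infty,\qquad\text{all other parameters fixed}.\tag{6}
$$

The symbol $\mathbb E$ denotes expectation for fixed positions, and $\mathbb E_\Phi$ averages over positions. Convergence in probability, $o_P$ and $O_P$ refer to the positions (in outer probability where an infimum is involved). We write $\Theta_P(f)$ when both the ratio to $f$ and its reciprocal are $O_P(1)$. Constants $C$ depend only on the fixed parameters.

## IV. The Age Cost of Priced Transmissions

Lemma 1 shows that a transmission consumes delay budget in proportion to the current backlog. We first study a field in which all links pay the same price.

A *schedule* on a finite set $S\subset\Phi$ is a power process that is jointly stationary with $\xi$ and causal. Let $\Delta_i^S$ be the AoI of link $i$ when only the links of $S$ interfere. For $w\ge0$ and $\bullet\in\{\rm aw,bl\}$, define

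$$
F^\bullet(S,w)=\inf\sum_{i\in S}\big(\Delta_i^S+w\,\mathbb E[a_iX]\big),
$$

where blind schedules must be independent of $\xi$. These functions are finite, nondecreasing and $P|S|$-Lipschitz in $w$. Both equal $F(S)$ at $w=0$, because a schedule can be driven by an independent copy of $\xi$. Moreover, $F^{\rm aw}\le F^{\rm bl}$, and $F^{\rm bl}$ does not depend on $\lambda_D$.

Let $t_0=2d_A\max\{1,(\beta P/P_{\min})^{1/\alpha}\}$, and put

$$
k(x)=\min\{1,(t_0/|x|)^\alpha\},\qquad k_{ij}=k(x_i-x_j).
$$

The factor of link $j$ in (1) is at least $1-k_{ij}$. This is trivial when $k_{ij}=1$, and otherwise follows from $|x_j-y_i|\ge|x_i-x_j|/2$. With $\theta=(\alpha-2)/2$, we measure the crowding around link $i$ by

$$
N_i=\sum_{j\in\Phi}k_{ij}(1+|x_i-x_j|)^\theta,\qquad Y_i=\sup_{j\in\Phi}\frac{e^{3N_j}}{(1+|x_i-x_j|)^\theta}.
$$

Both include $j=i$, so $N_i\ge1$ and $Y_i\ge e^{3N_i}$. The constants in Lemmas 3–5 do not depend on $\lambda_D$.

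The optimal schedules are unknown, but the next lemma shows that they starve no link.

**Lemma 3.** *Each moment of $Y_i$ is bounded under the one-point and two-point Palm distributions of $\Phi$, uniformly in the points. If the cost of a schedule in class $\bullet$ is within $1$ of $F^\bullet(S,w)$, then $\Delta_i^S\le C(1+w)Y_i$ for every $i\in S$.*

*Proof:* See Appendix C.

This allows schedules designed separately to be joined. For a partition of $S$ into groups $S_n$, let $m_i$ be the sum of $k_{ij}$ over links $j\in S$ outside the group of $i$. Put $G=\sum_{i\in S}m_iY_i^3$.

**Lemma 4.** *For every such partition,*

$$
0\le F^\bullet(S,w)-\sum_nF^\bullet(S_n,w)\le C(1+w)G.\tag{7}
$$

*If the groups consist of the links whose transmitters lie in deterministic cells, then*

$$
\mathbb E_\Phi G\le C\iint_{x,y\text{ in different cells}}k(x-y)\,dx\,dy.\tag{8}
$$

*Proof:* See Appendix D.

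Let $v_L^\bullet(w)=L^{-2}\,\mathbb E_\Phi F^\bullet(\Phi\cap[0,L)^2,w)$ and $\omega_L=\int k(x)\min\{1,2|x|/L\}\,dx$. Since $k$ is integrable, $\omega_L\to0$ as $L\to\infty$.

**Lemma 5.** *The limit $v^\bullet(w)=\lim_{L\to\infty}v_L^\bullet(w)$ exists, and*

$$
|v^\bullet(w)-v_L^\bullet(w)|\le C(1+w)\omega_L.
$$

*Furthermore, $F^\bullet(\Phi_R,w)/(\pi R^2)\to v^\bullet(w)$ in probability as $R\to\infty$.*

*Proof:* See Appendix E.

The cost per unit area added by the price $w$, and its integral over a path-loss profile of prices, are

$$
\varphi^\bullet(w)=v^\bullet(w)-v^\bullet(0),\qquad I^\bullet=\int_{\mathbb R^2}\varphi^\bullet(|y|^{-\alpha})\,dy.
$$

**Lemma 6.** *We have $\varphi^{\rm aw}(w)\le\varphi^{\rm bl}(w)\le C\min\{w,\sqrt w\}$ and $\varphi^{\rm aw}(w)\le C$. Also, $\varphi^{\rm aw}(w)>0$ for large $w$. Consequently, $0<I^{\rm aw}<\infty$ for all $\alpha>2$, and $0<I^{\rm bl}<\infty$ for $2<\alpha<4$.*

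*Proof:* See Appendix F.

## V. Analysis of the Optimal Channel Access

We attach the multiplier $r^\alpha$ to constraint (5). A distant link at $x$ then faces a price close to $(r/|x|)^\alpha$, so $r$ is the length scale of the region that gives way to the queue. Define

$$
\Lambda^\bullet(r)=\inf\Big\{\sum_{i\in\Phi_R}\Delta_i+r^\alpha Z\Big\}-F(\Phi_R),
$$

where the infimum is over protocols of class $\bullet$.

**Proposition 1.** *Let $\bullet=\rm aw$ and $\alpha>2$, or let $\bullet=\rm bl$ and $2<\alpha<4$. If $r\to\infty$ and $R/r\to\infty$, then $\Lambda^\bullet(r)/r^2\to I^\bullet$ in probability.*

*Proof:* See Appendices G and H.

### Case 1: Full Backlog Information

**Theorem 1.** *For every $\alpha>2$ and $\lambda_D\in(0,\mu)$, in regime (6),*

$$
\mathcal E^{\rm aw}=(1+o_P(1))\,(1-\delta)\,I^{\rm aw}\Big(\frac{\delta\mu\kappa\,I^{\rm aw}}{\epsilon\,\eta}\Big)^{2/(\alpha-2)}.\tag{9}
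$$

*Proof:* See Appendix I.

### Case 2: Absent or Late Backlog Information

**Theorem 2.** *Let $\lambda_D\in(0,\mu)$ and consider regime (6).*

*(i) If $2<\alpha<4$, then $\mathcal E^{\rm bl}$ satisfies (9) with $I^{\rm bl}$ in place of $I^{\rm aw}$. In particular, in probability,*

$$
\mathcal E^{\rm bl}/\mathcal E^{\rm aw}\to\mathcal G(\lambda_D):=(I^{\rm bl}/I^{\rm aw})^{\alpha/(\alpha-2)}<\infty.
$$

*(ii) If $\alpha=4$, then $\mathcal E^{\rm bl}$ and $\mathcal E^{\rm lag}$ are both $\Theta_P(\eta^{-1}\log^2(1/\eta))$. If $\alpha>4$, then both are $\Theta_P(\eta^{-1})$.*

*Proof:* See Appendices I and J.

Each of $I^{\rm aw}$ and $I^{\rm bl}$ involves optimal scheduling on a random interference network. Their ratio nevertheless has an explicit limit at high load.

**Theorem 3.** *Let $2<\alpha<4$, with all parameters other than $\lambda_D$ fixed. Then*

$$
\lim_{\lambda_D\uparrow\mu}\mathcal G(\lambda_D)=\Gamma\Big(1+\frac2\alpha\Big)^{-\alpha/(\alpha-2)}.\tag{10}
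$$

*Proof:* See Appendix K.

### Case 3: One Rule for All Links

Call a protocol *uniform* if $\mathbb E[a_iQ]$ is the same for all links. The protocol of [1] is uniform for any $p_1,p_2,M$ and any power in $\mathcal P$, even if they are chosen after seeing the positions. So is every protocol in which all links use one access probability $p(Q)$ and one power.

**Proposition 2.** *For every $\alpha>2$ and $\lambda_D\in(0,\mu)$ there is $c>0$ such that, in regime (6) and with probability tending to one, every uniform protocol with $D\le(1+\eta)D_0$ has excess age at least $cR^2$.*

*Proof:* See Appendix L.

## VI. Results and Discussion

Theorem 1 and Proposition 2 show how far the protocol of [1] can be improved in regime (6). Its excess age is at least proportional to the network area. This can be reduced to the quantity in (9), which does not depend on the area, and asymptotically no further. Table I collects the optimal orders.

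**Table I. Order of the optimal excess age in regime (6).**

| Path-loss exponent | Aware | Blind or lagged | Ratio |
|---|---|---|---|
| $2<\alpha<4$ | $\eta^{-2/(\alpha-2)}$ | $\eta^{-2/(\alpha-2)}$ | constant |
| $\alpha=4$ | $\eta^{-1}$ | $\eta^{-1}\log^2(1/\eta)$ | $\log^2(1/\eta)$ |
| $\alpha>4$ | $\eta^{-2/(\alpha-2)}$ | $\eta^{-1}$ | $\eta^{-(\alpha-4)/(\alpha-2)}$ |

The transition has a simple explanation. A blind link at distance $|x|<r$ balances its age $1/p$ against its payment $p(r/|x|)^\alpha$, and ends with an age of order $(r/|x|)^{\alpha/2}$. An aware link can wait for an empty queue, so its age stays bounded at any price. The function $|x|^{-\alpha/2}$ is integrable near the origin of the plane exactly when $\alpha<4$. In that case, the links that gain a large factor from the backlog account for only a small share of the total.

Table II evaluates (10). The factor decreases in $\alpha$, because its logarithm is the slope of the chord of the convex function $\log\Gamma$ over $[1+\delta,2]$. The numerical study in [1] uses $\alpha=3$. For that exponent, in the limit of Theorem 3, complete and instantaneous knowledge of the backlog removes about $26\%$ of the optimal blind excess age.

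**Table II. The limiting gain (10).**

| $\alpha$ | $\downarrow2$ | $2.5$ | $3$ | $3.5$ | $\uparrow4$ |
|---|---|---|---|---|---|
| Gain | $1.526$ | $1.427$ | $1.359$ | $1.310$ | $4/\pi\approx1.273$ |

*Remark 1:* The orders in Table I are attained by changing only the links within a suitable distance $r$ of the $\mathrm T_D$ receiver (Appendices G and J). In the aware case, these links use ALOHA while the queue is empty, so one bit per slot suffices. In the blind case, they transmit with probability $\frac12(|x|/r)^{\alpha/2}$. The other links keep a near-optimal schedule that ignores the queue, apart from some dropped transmissions near the boundary. That schedule, and those that attain the exact constants, use the positions and common randomness.

## VII. Conclusion and Future Work

We determined the least excess age needed to keep one queue near its minimum mean delay inside a large static Poisson field of unacknowledged update links. At a fixed load, current backlog information improves the order of this cost exactly when $\alpha\ge4$. For smaller exponents, its value at high load is the factor (10). The results are asymptotic, and we have no closed form for $I^{\rm aw}$ or $I^{\rm bl}$ separately. Open directions include finite-$\eta$ error bounds, acknowledged updates, and distributed algorithms that attain the exact constants.

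## Appendix

### A. Proof of Lemma 1

Let $V=\mathbf 1\{Q>0,\ U\le\mu-\ell\}$, so that the increment of $Q$ is $A-V$. An integrable increment of a stationary sequence has mean zero, by truncation and dominated convergence. Applied to $Q$, this gives $\mathbb EV=\lambda_D$. Since $A$ is independent of $V$, we get $\mathbb E(A-V)^2=2\lambda_D(1-\lambda_D)$.

The increment of $Q^2$ is integrable because $\mathbb EQ<\infty$. By causality,

$$
0=2\,\mathbb E[Q(\lambda_D-\mu+\ell)]+2\lambda_D(1-\lambda_D).
$$

This is the stated identity, and (5) follows. ∎

### B. Proof of Lemma 2

We may assume $\mathrm{Age}(s)<\infty$. The successful slots then form a stationary, almost surely nonempty point process of rate $\nu=\mathbb Es$. Under its Palm expectation $\mathbb E^0$, the gaps $T_n$ are stationary with mean $1/\nu$. The inversion formula gives

$$
\mathrm{Age}(s)=\tfrac\nu2\mathbb E^0[T_0(T_0+1)]\ge\tfrac\nu2\mathbb E^0T_0^2\ge\tfrac1{2\nu}.
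$$

Replacing $s$ by $us$ erases each success independently with probability $1-u$. During gap $T_0$, the age gains the term $T_{-n}$ exactly when the last $n$ successes are erased. By Cauchy–Schwarz,

$$
\mathrm{Age}(us)-\mathrm{Age}(s)=\nu\sum_{n\ge1}(1-u)^n\,\mathbb E^0[T_0T_{-n}]\le\frac{1-u}u\,\nu\,\mathbb E^0T_0^2\le\frac{2(1-u)}u\mathrm{Age}(s).\qquad∎
$$

### C. Proof of Lemma 3

*Moments.* The function $k(x)(1+|x|)^\theta$ is bounded, and it is integrable because $\alpha-\theta>2$. By the Laplace functional of a Poisson process [17], its sum over $\Phi$ has all exponential moments. Adding up to three points changes this sum by a bounded amount. For $n\theta>2$,

$$
Y_i^n\le\sum_je^{3nN_j}(1+|x_i-x_j|)^{-n\theta}.
$$

The Campbell–Mecke formula bounds the mean of the right side under both Palm distributions. Lower moments follow.

*An exchange inequality.* Fix $i\in S$ and $\gamma\in(0,1/4]$, and omit the superscript $S$. Modify the schedule independently in each slot with probability $\gamma$. In a modified slot, link $i$ transmits at power $P$, and every $j\ne i$ with $k_{ij}>1/2$ is silent. The new schedule belongs to the same class.

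Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the new age of link $i$ is at most $e^{2N_i}/(g\gamma)$. For $j\ne i$, the success probability averaged over the coin is at least $1-2\gamma k_{ij}\ge1/2$ times its old value. By Lemma 2, the age of $j$ grows by at most $8\gamma k_{ij}\Delta_j$. The payment grows by at most $wP$. The total cost cannot fall by more than $1$, so

$$
\Delta_i\le\frac{e^{2N_i}}{g\gamma}+8\gamma\sum_{j\in S}k_{ij}\Delta_j+wP+1.\tag{11}
$$

*A maximum principle.* Fix $o\in S$, and let $i$ maximize $\Delta_j(1+|x_j-x_o|)^{-\theta}$ over $j\in S$. The triangle inequality gives $\Delta_j\le\Delta_i(1+|x_i-x_j|)^\theta$, so the sum in (11) is at most $N_i\Delta_i$. Taking $\gamma=1/(16N_i)$ yields

$$
\Delta_i\le32N_ie^{2N_i}/g+2(wP+1)\le C(1+w)e^{3N_i}.
$$

Therefore $\Delta_o\le\Delta_i(1+|x_i-x_o|)^{-\theta}\le C(1+w)Y_o$. ∎

### D. Proof of Lemma 4

Restricting a schedule to each group removes interference. This proves the left inequality in (7).

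For the right inequality, choose schedules for the groups that are arbitrarily close to optimal. Run them conditionally independently given $\xi$. This preserves stationarity and blindness. It also preserves causality, which says that the conditional law of $(a(s))_{s\le t}$ given $\xi$ depends only on $(\xi(s))_{s<t}$.

Link $j$ keeps a planned transmission only if $\zeta_j(t)=1$. Here $\zeta_j(t)$ is a fresh fair coin if $m_j>1/2$, and equals $1$ otherwise. Payments do not increase. If $\tilde s_i$ is the success probability of link $i$ in its isolated group, its new success probability is at least

$$
\tilde s_i\,\zeta_i\prod_{j\text{ in other groups}}(1-\zeta_jk_{ij}).\tag{12}
$$

We have $\mathbb E\zeta_i\ge e^{-2m_i}$. If a link $j$ in another group has $k_{ij}>1/2$, then $m_j>1/2$ and $\mathbb E\zeta_j\le1/2$. Hence $\mathbb E(1-\zeta_jk_{ij})\ge e^{-2k_{ij}}$ for every $j$ in the product. The coin average of (12) is thus at least $e^{-4m_i}\tilde s_i$. By Lemmas 2 and 3 and $m_i\le N_i$, the age of link $i$ grows by at most

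$$
2(e^{4m_i}-1)\,\mathrm{Age}(\tilde s_i)\le8m_ie^{4N_i}\,\mathrm{Age}(\tilde s_i)\le C(1+w)m_iY_i^3.
$$

Summing proves (7). The two-point Mecke formula and Lemma 3 give (8). ∎

### E. Proof of Lemma 5

Let $\mathcal D$ be a large square or disk. Partition it into the grid squares $B$ of side $L$ that it contains, and one remainder cell of area $o(|\mathcal D|)$. From now on, a cell also denotes the set of its links. Each square satisfies $\int_B\int_{B^c}k(x-y)\,dy\,dx\le L^2\omega_L$. Every pair in different cells has an end in some square, so (8) gives $\mathbb E_\Phi G\le C|\mathcal D|\omega_L$.

By Lemmas 3 and 4,

$$
0\le F^\bullet(\mathcal D,w)-\sum_BF^\bullet(B,w)\le C(1+w)\Big(G+\sum_{i\in\text{remainder}}Y_i\Big).\tag{13}
$$

Take expectations with $\mathcal D=[0,n)^2$. This gives

$$
v_L^\bullet\le\liminf_nv_n^\bullet\le\limsup_nv_n^\bullet\le v_L^\bullet+C(1+w)\omega_L,
$$

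which proves the existence of the limit and the error bound.

The variables $F^\bullet(B,w)$ are i.i.d. and, by Lemma 3, integrable. For a disk, apply the law of large numbers to their sum and Markov's inequality to the right side of (13). Then let $L\to\infty$. ∎

### F. Proof of Lemma 6

*Upper bounds.* The Lipschitz property gives $\varphi^{\rm bl}(w)\le\lambda_APw$. Under ALOHA with power $P$ and probability $p\le1/2$, link $i$ succeeds with probability at least $pge^{-N_i}$. Hence $v^{\rm bl}(w)\le C/p+Cwp$. For $w\ge4$, the choice $p=w^{-1/2}$ gives $C\sqrt w$.

Now use ALOHA with $p=1/2$ only when $Q^0=0$. The payment is zero. By Lemma 2, the age of link $i$ is at most $(4e^{N_i}/g)\,\mathrm{Age}(\mathbf 1\{Q^0=0\})$. The last factor is finite because the busy periods of a stable Bernoulli queue have exponential tails. Thus $\varphi^{\rm aw}\le C$.

*Positivity.* Call a slot busy if $Q^0>0$. Given a schedule $a$ on $S$, let $a'$ agree with $a$ in non-busy slots and use ALOHA with probability $1/2$ and power $P$ in busy slots. Use the same fading for both schedules. Let $H$ and $H'$ be the ages of link $i$ at time $0$ under $a$ and $a'$. Put

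$$
b_i=\tfrac12\lambda_Dge^{-N_i},\qquad\nu_i=\Pr(a_i>0,\ Q^0>0).
$$

An arrival in slot $t-1$ makes slot $t$ busy. Therefore $\Pr(H'>n)\le(1-b_i)^n$. Also, the event $J$ that slot $-1$ is busy and successful for $i$ under $a'$ has probability at least $b_i$.

Fix an integer $T\ge1$. Let $J'$ be the event that $i$ transmits under $a$ in a busy slot among $-T,\dots,-1$. Then $\Pr(J')\le T\nu_i$, and

$$
\min\{H',T\}\le H-\mathbf 1_J+T\,\mathbf 1_{J'}.
$$

On $J'$ this follows from $H\ge1$. Outside $J'$, every success of $i$ under $a$ in the last $T$ slots is also a success under $a'$, and $J$ implies $H'=1<H$. Taking expectations,

$$
\mathbb EH'\le\mathbb EH-b_i+T^2\nu_i+(1-b_i)^T/b_i.
$$

For $w\ge T^2\bar q/P_{\min}$, we have $T^2\nu_i\le w\,\mathbb E[a_iX]$. The sum AoI under $a'$ is at least $F(S)$. Summing over $i$ and optimizing over $a$ gives

$$
F^{\rm aw}(S,w)-F(S)\ge\sum_{i\in S}\big(b_i-(1-b_i)^T/b_i\big).
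$$

Since $1/b_i$ has finite Palm mean, dominated convergence shows that the summand has positive Palm mean for large $T$. Hence $\varphi^{\rm aw}(w)>0$ for large $w$.

Finally, $|y|^{-\alpha}$ is integrable at infinity, and $|y|^{-\alpha/2}$ is integrable near zero when $\alpha<4$. The claims on $I^\bullet$ follow. ∎

### G. Construction of the Protocols

This construction applies to both classes $\bullet\in\{\rm aw,bl\}$ and every $\alpha>2$. Fix $K\ge1$, put $d_0=2(d_D+d_A)$, and let $r\ge Kd_0$. Partition the network disk into deterministic cells. One cell, the *core*, lies in $\{|x|\le r\}$. All others lie in $\{|x|\ge r/K\}$.

Give each non-core cell a schedule $\tilde a$ of class $\bullet$ that is within $1$ of optimal at some price at most $K^\alpha$. Let $\tilde\Delta_i$ denote its ages in isolation. Join these schedules as in Appendix D, counting the core as a group. A core link $i$ tosses a fresh coin $\zeta_i(t)$ of mean $p_i$ and uses power $P$, as follows.

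- *Aware:* $p_i=1/2$, and the link transmits if $\zeta_i(t)=1$ and $Q(t)=0$.
- *Blind:* $p_i=\frac12(|x_i|/r)^{\alpha/2}$, and the link transmits if $\zeta_i(t)=1$.

Let $\chi_i=1+\beta d_A^\alpha P_1/(P_{\min}|x_D-y_i|^\alpha)$. The $\mathrm T_D$ factor in (1) is at least $1/\chi_i$, and $\chi_i-1\le C|x_i|^{-\alpha}$ when $|x_i|\ge d_0$. Define

$$
\begin{aligned}
&\text{aware:}&&\Xi=\sum_{\rm core}Y_i,&&Z_c=0,\\
&\text{blind:}&&\Xi=\sum_{\rm core}\chi_iY_i(r/|x_i|)^{\alpha/2},&&Z_c=P\sum_{\rm core}p_i|x_i|^{-\alpha}.
\end{aligned}
$$

In both cases $r^\alpha Z_c\le C\Xi$.

Suppose that the core lies within radius $\rho\in[d_0,r]$. In the aware case, $\mathbb E_\Phi\Xi\le C\rho^2$. In the blind case, the finitely many links with $|x_i|<d_0$ contribute $O_P(r^{\alpha/2})$ to $\Xi$. The other links contribute a term of mean at most

$$
Cr^{\alpha/2}\int_{d_0}^{\rho}t^{1-\alpha/2}\,dt.\tag{14}
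$$

In particular $\Xi=o_P(r^\alpha)$ as $r\to\infty$, and so

$$
\ell^*:=\mu\kappa\Big(Z_c+P\sum_{\text{non-core}}|x_i|^{-\alpha}\Big)=o_P(1).
$$

We work on the event $\ell^*\le\epsilon/2$.

*The queue.* In the aware case, core transmissions do not affect (3), and the other links cause a loss of at most $\epsilon/2$. Loynes' construction [18] gives a stationary causal solution $Q\le\bar Q$. Here $\bar Q$ is driven by $\xi$ alone, with service probability $\mu-\epsilon/2$.

In the blind case, replace every non-core power by $P$. The resulting service indicators are i.i.d., and by (2) their mean is at least $\mu-\ell^*$. So $Q$ is again dominated by a stable Bernoulli queue. In both cases $\mathbb EQ<\infty$.

*The delay.* Put $\bar\ell(t)=\mu\kappa\big(Z_c+\sum_{\text{non-core}}\tilde a_i(t)|x_i|^{-\alpha}\big)\le\ell^*$. The coins of slot $t$ are independent of $Q(t)$. By (2), $Q\ge Q^0$ and Lemma 1,

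$$
\mathbb E[\ell Q]\le\mathbb E[\bar\ell Q]\le\mathbb E[\bar\ell Q^0]+\ell^*\,\mathbb E[Q-Q^0]=\mathbb E[\bar\ell Q^0]+\frac{\ell^*}\epsilon\mathbb E[\ell Q].
$$

Consequently,

$$
Z\le(1+o_P(1))\Big(Z_c+\sum_{\text{non-core}}|x_i|^{-\alpha}\,\mathbb E[\tilde a_iX]\Big).\tag{15}
$$

*The ages.* For a non-core link, $s_i$ is at least (12) divided by $\chi_i$. This bound does not involve $Q$. Core coins have mean at most $1/2$, so its coin average is at least $e^{-4m_i}\tilde s_i/\chi_i$. Lemmas 2 and 3 give

$$
\Delta_i\le\tilde\Delta_i+C_K(m_i+\chi_i-1)Y_i^3,
$$

where $C_K$ may also depend on $K$. The terms $(\chi_i-1)Y_i^3$ have total mean $O(r^{2-\alpha})$.

For a core link $i$, every $j\ne i$ with $k_{ij}>1/2$ has $\mathbb E\zeta_j\le1/2$. Hence $g\zeta_i\prod_{j\ne i}(1-\zeta_jk_{ij})$ has mean at least $gp_ie^{-2N_i}$. In the blind case, $s_i$ is at least this product divided by $\chi_i$. In the aware case, it is at least this product times $\mathbf 1\{\bar Q=0\}$, and Lemma 2 applies as in Appendix F. Either way, the core ages sum to at most $C\Xi$. Thus

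$$
\sum_i\Delta_i\le\sum_{\text{non-core}}\tilde\Delta_i+C_KG+C\Xi+o_P(1).\tag{16}
$$

*Two cells.* Take $K=1$, let the core consist of all links with $|x_i|<r$, and give the remaining cell price zero. Then $\mathbb E_\Phi G\le Cr^2$ by (8). From (7), (15) and (16),

$$
\sum_i\Delta_i-F(\Phi_R)=O_P(r^2+\Xi),\qquad r^\alpha Z=O_P(r^2+\Xi).\tag{17}
$$

These bounds hold uniformly in $R$, including when the second cell is empty. In the aware case $\Xi=O_P(r^2)$. Taking $r$ to be a large multiple of $\eta^{-1/(\alpha-2)}$ then gives the one-bit protocol of Remark 1.

### H. Proof of Proposition 1

Fix $K\ge4$ and $L$. Take as cells the grid squares $B$ of side $L$ contained in $\{r/K\le|x|\le Kr\}$. For large $r$, these squares lie in the network disk. The rest of the disk splits into a core within radius $2r/K$ and an outer cell beyond radius $Kr/2$. These two cells are at distance at least $r$. As in Appendix E, (8) gives

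$$
\mathbb E_\Phi G\le CK^2r^2\omega_L+Cr^{4-\alpha}.\tag{18}
$$

Let $w_B\le K^\alpha$ be the value of $(r/|x|)^\alpha$ at the center of $B$. Uniformly over the squares, $(r/|x|)^\alpha=(1+o(1))w_B$ for $x\in B$. Also,

$$
\sum_Bw_BP\,|\Phi\cap B|=O_P(r^2).\tag{19}
$$

The variables $F^\bullet(B,w_B)-F(B)$ are independent and lie between $0$ and $K^\alpha P|\Phi\cap B|$. Their sum has variance $O(r^2)$, and their means form a Riemann sum. Therefore

$$
\sum_B\big(F^\bullet(B,w_B)-F(B)\big)=r^2I_{K,L}+o_P(r^2),\tag{20}
$$

where

$$
I_{K,L}=\int_{1/K\le|y|\le K}\big(v_L^\bullet(|y|^{-\alpha})-v_L^\bullet(0)\big)\,dy.
$$

By Lemma 5, $\lim_{K\to\infty}\lim_{L\to\infty}I_{K,L}=I^\bullet$.

*Lower bound.* Apply (2) with $h$ summed over the links in the squares. The largest possible value of this sum has mean $O(r^{2-\alpha})$, so it is $o_P(1)$. Using $Q\ge Q^0$ and (19), we obtain, uniformly over protocols,

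$$
r^\alpha Z\ge\sum_Bw_B\sum_{i\in B}\mathbb E[a_iX]-o_P(r^2).
$$

The restriction of a protocol to a cell is a schedule of the same class, and removing interference cannot increase ages. Hence

$$
\sum_i\Delta_i+r^\alpha Z\ge F(\text{core})+F(\text{outer})+\sum_BF^\bullet(B,w_B)-o_P(r^2).
$$

On the other hand, (7) gives

$$
F(\Phi_R)\le F(\text{core})+F(\text{outer})+\sum_BF(B)+CG.
$$

Subtracting and using (20),

$$
\Lambda^\bullet(r)\ge r^2I_{K,L}-CG-o_P(r^2).\tag{21}
$$

*Upper bound.* Use Appendix G with price $w_B$ in square $B$ and price zero in the outer cell. Choose each schedule within $1/r$ of optimal, so that the tolerances sum to $O(r)$. By (7), $F(\Phi_R)\ge F(\text{outer})+\sum_BF(B)$. Combining this with (15), (16), (19) and (20), we have, with probability tending to one,

$$
\Lambda^\bullet(r)\le r^2I_{K,L}+C_KG+C\Xi+Cr^\alpha\sum_{\rm outer}|x_i|^{-\alpha}+o_P(r^2).\tag{22}
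$$

The outer term has mean at most $Cr^2K^{2-\alpha}$. In the aware case, $\mathbb E_\Phi\Xi\le Cr^2K^{-2}$. In the blind case with $\alpha<4$, (14) shows that $\Xi$ is $o_P(r^2)$ plus a term of mean at most $Cr^2K^{\alpha/2-2}$.

Divide (21) and (22) by $r^2$. Apply Markov's inequality to the nonnegative error terms, using (18) for $G$. Letting $r\to\infty$, then $L\to\infty$, and then $K\to\infty$ proves the claim. ∎

### I. Proof of Theorem 1 and Theorem 2(i)

Write $I=I^\bullet$ and define $r_0$ by $r_0^{\alpha-2}=\delta I/z$. In regime (6), $r_0\to\infty$ and $R/r_0\to\infty$. The claim (9) reads $\mathcal E^\bullet=(1-\delta)Ir_0^2+o_P(r_0^2)$.

Every feasible protocol has $Z\le z$. By Proposition 1,

$$
\mathcal E^\bullet\ge\Lambda^\bullet(r_0)-r_0^\alpha z=(1-\delta)Ir_0^2-o_P(r_0^2).
$$

For the upper bound, fix $\tau>1$ and put $r=\tau r_0$. Choose a protocol within $1$ of the infimum in $\Lambda^\bullet(r)$, and let $e$ be its excess age. Proposition 1 at the three scales $r_0$, $r$ and $\tau r$ gives, up to errors $o_P(r_0^2)$,

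$$
e+r_0^\alpha Z\ge Ir_0^2,\qquad e+r^\alpha Z=Ir^2,\qquad e+\tau^\alpha r^\alpha Z\ge I\tau^2r^2.
$$

The first two relations imply

$$
\frac Zz\le\frac{\tau^2-1}{\delta(\tau^\alpha-1)}+o_P(1).
$$

The fraction on the right is less than $1$, by strict concavity of $x\mapsto x^\delta$. So the protocol is feasible with probability tending to one.

Eliminating $Z$ from the last two relations gives

$$
e\le Ir_0^2\,\tau^2\,\frac{\tau^\alpha-\tau^2}{\tau^\alpha-1}+o_P(r_0^2).
$$

As $\tau\downarrow1$, the coefficient of $Ir_0^2$ tends to $1-\delta$. ∎

### J. Proof of Theorem 2(ii)

*Lower bounds for lagged protocols.* We have $Q(t)\ge A(t-1)$, and $a(t)$ is independent of $A(t-1)$. Thus $\mathbb E[\ell Q]\ge\lambda_D\mathbb E\ell$, and feasibility implies $\mathbb E\ell\le C\eta$.

Let $W_i=\sum_{j\in\Phi}k_{ij}(Y_i^3+Y_j^3)\ge1$. By Lemma 3 it has bounded Palm mean. Applying (7) to the groups $\{i\}$ and $S\setminus\{i\}$ gives $F(S)\le F(S\setminus\{i\})+CW_i$ for every finite $S\ni i$.

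Let $\nu_i=\Pr(a_i>0)$, so that $\Delta_i\ge1/(2\nu_i)$ by Lemma 2. For any $S'\subset\Phi_R$, the links outside $S'$ have sum AoI at least $F(\Phi_R\setminus S')$. Removing the links of $S'$ one at a time, we get

$$
\sum_{i\in\Phi_R}\Delta_i-F(\Phi_R)\ge\sum_{i\in S'}\Big(\frac1{2\nu_i}-CW_i\Big).\tag{23}
$$

For $\alpha>4$, let $S'$ contain only the link nearest to the origin, numbered $1$. Then $\ell\ge c_\Phi\mathbf 1\{a_1>0\}$, where $c_\Phi>0$ does not depend on $\eta$ or $R$. Hence $\nu_1\le C\eta/c_\Phi$. Since $W_1<\infty$ almost surely, (23) gives a lower bound of order $1/\eta$.

For $\alpha=4$, let $S'=\{i:\eta^{-1/4}\le|x_i|\le\eta^{-1/2}\}$. By (6), this set is eventually contained in $\Phi_R$. Since $\sum_{S'}|x_i|^{-4}=o_P(1)$, (2) gives $\sum_{S'}\nu_i|x_i|^{-4}\le C\eta$ with probability tending to one. By Cauchy–Schwarz,

$$
\sum_{S'}\frac1{\nu_i}\ge\frac1{C\eta}\Big(\sum_{S'}|x_i|^{-2}\Big)^2.
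$$

The sum in parentheses has mean $\frac\pi2\lambda_A\log(1/\eta)$ and variance $O(\eta^{1/2})$. Also, $\sum_{S'}W_i=O_P(1/\eta)$. So (23) gives a lower bound of order $\eta^{-1}\log^2(1/\eta)$.

*Upper bounds for blind protocols.* Use the blind two-cell construction, and let $\tau$ be a large constant.

For $\alpha=4$, (14) gives $\Xi=O_P(r^2\log r)$. Choose $r^2=\tau\eta^{-1}\log(1/\eta)$. By (17), $Z=O_P(\eta/\tau)$ and the excess age is $O_P(\tau\eta^{-1}\log^2(1/\eta))$.

For $\alpha>4$, (14) gives $\Xi=O_P(r^{\alpha/2})$. Choose $r^{\alpha/2}=\tau/\eta$. Then $Z=O_P(\eta/\tau)$ and the excess age is $O_P(\tau/\eta)$.

As $\eta\to0$, the implied bounds do not depend on $\tau$. Hence (5) holds with probability arbitrarily close to one when $\tau$ is large. Since $\mathcal E^{\rm lag}\le\mathcal E^{\rm bl}$, both claims follow. ∎

### K. Proof of Theorem 3

For $n\ge1$, the balance equations give $\Pr(Q^0\ge n)=(\lambda_D/\mu)\psi^{n-1}$, where $1-\psi=\epsilon/(\mu(1-\lambda_D))$. As $\lambda_D\uparrow\mu$, it follows that $\bar q\to\infty$ and that $X$ converges in law to a unit exponential variable $X_\infty$. We first prove that, for fixed finite $S$ and $w$,

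$$
F^{\rm aw}(S,w)\to\mathbb E\,F^{\rm bl}(S,wX_\infty).\tag{24}
$$

Let $f_T(w)$ be the minimum, over deterministic power sequences on $T$ slots, of the time average of $\sum_{i\in S}(\text{expected age of }i+wa_i)$. All ages equal $1$ at the start of the first slot. The function $f_T$ is continuous, and it is bounded because silence is allowed.

*Lower bound.* Take any schedule and condition on $a$ and $\xi$. The expected ages in slots $1,\dots,T$ are at least those obtained by starting from age $1$. In these slots, $|X(t)-X(1)|\le T/\bar q$. By stationarity,

$$
F^{\rm aw}(S,w)\ge\mathbb Ef_T(wX)-wP|S|T/\bar q,\qquad F^{\rm bl}(S,w)\ge f_T(w).\tag{25}
$$

The second inequality uses $\mathbb E[a_iX]=\mathbb Ea_i$ for blind schedules.

*Upper bound.* Divide time into frames of length $T$ with a uniform phase. In each frame, plan an optimal sequence for $f_T(wX)$, with $X$ read in the first slot. Independently in each slot, with probability $\gamma\in(0,1)$, replace the plan by ALOHA with probability $1/2$ and power $P$. In such a slot each link succeeds with probability at least some $s_0>0$ that depends only on $S$.

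Let $s_i$ be the planned success probability. Let $\hat s_i$ equal $s_i$, except that it is $1$ in the last slot of each frame. The age part of $\mathbb Ef_T(wX)$ is then $\sum_i\mathrm{Age}(\hat s_i)$. The actual success probability, averaged over the coins, is at least $(1-\gamma)s_i+\gamma s_0$.

Consider the product of $n$ factors in (4) for this lower bound. It is always at most $(1-\gamma s_0)^n$. It is also at most the corresponding product for $(1-\gamma)\hat s_i$, unless a frame ends in those $n$ slots. That event has probability at most $n/T$. By Lemma 2,

$$
\Delta_i^S\le\frac{1+\gamma}{1-\gamma}\mathrm{Age}(\hat s_i)+\frac1{T\gamma^2s_0^2}.
$$

Adding the payments,

$$
F^{\rm aw}(S,w)\le\frac{1+\gamma}{1-\gamma}\mathbb Ef_T(wX)+|S|\Big(\frac1{T\gamma^2s_0^2}+\gamma wP+\frac{wPT}{\bar q}\Big).\tag{26}
$$

Planning for the fixed price $w$ gives a blind schedule. So (26) also holds for $F^{\rm bl}$, with $X$ replaced by $1$ and without the last term. Together with (25), this shows that $f_T(w)\to F^{\rm bl}(S,w)$ as $T\to\infty$.

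Now let $\lambda_D\uparrow\mu$, then $T\to\infty$, and then $\gamma\to0$ in (25) and (26). Dominated convergence applies because $f_T(wX_\infty)\le F(S)+wP|S|X_\infty$. This proves (24).

*Passing to the plane.* We have $F^{\rm aw}\le F^{\rm bl}$, and the latter is integrable and independent of $\lambda_D$. Hence (24) gives $v_L^{\rm aw}(w)\to\mathbb E\,v_L^{\rm bl}(wX_\infty)$ for each $L$. The error in Lemma 5 is uniform in $\lambda_D$ and linear in $w$, so

$$
\varphi^{\rm aw}(w)\to\mathbb E\,\varphi^{\rm bl}(wX_\infty).
$$

For $\alpha<4$, the function $\varphi^{\rm bl}(|y|^{-\alpha})$ is integrable and dominates $\varphi^{\rm aw}(|y|^{-\alpha})$. Dominated convergence and the substitution $y=X_\infty^{1/\alpha}y'$ yield

$$
I^{\rm aw}\to\mathbb E\int\varphi^{\rm bl}(X_\infty|y|^{-\alpha})\,dy=\mathbb E[X_\infty^{\delta}]\,I^{\rm bl}=\Gamma(1+\delta)\,I^{\rm bl}.
$$

The definition of $\mathcal G$ now gives (10). ∎

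### L. Proof of Proposition 2

Let link $1$ be nearest to the origin. By (2), $\ell(a)\ge c_\Phi a_1$ for some $c_\Phi>0$ that does not depend on $\eta$ or $R$. For a feasible uniform protocol, $Q^0\le Q$ and Lemma 1 give, for every $i$,

$$
\mathbb E[a_iX]\le\frac{\mathbb E[a_iQ]}{\bar q}=\frac{\mathbb E[a_1Q]}{\bar q}\le\frac{\eta\epsilon}{c_\Phi}.
$$

By Lemma 6, fix $w$ with $\varphi^{\rm aw}(w)>0$. The power process is a schedule on $\Phi_R$, and $\mathrm T_D$ interference can only increase ages. By Lemma 5,

$$
\sum_i\Delta_i-F(\Phi_R)\ge F^{\rm aw}(\Phi_R,w)-F(\Phi_R)-\frac{w|\Phi_R|\eta\epsilon}{c_\Phi}=\pi R^2\big(\varphi^{\rm aw}(w)-o_P(1)\big).\qquad∎
$$

## References

[1] H. Farag, Č. Stefanović, and M. Gidlund, "Distributed backlog-aware D2D communication for heterogeneous IIoT applications," arXiv:2207.07703, 2022.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

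[3] N. Pappas and M. Kountouris, "Throughput of a cognitive radio network under congestion constraints: A network-level study," arXiv:1501.07510, 2015.

[4] Z. Chen, N. Pappas, M. Kountouris, and V. Angelakis, "On the performance of delay aware shared access with priorities," arXiv:1603.08885, 2016.

[5] Z. Chen, N. Pappas, E. Björnson, and E. G. Larsson, "Optimizing information freshness in a multiple access channel with heterogeneous devices," arXiv:1910.05144, 2019.

[6] N. Sathyavageeswaran, A. D. Sarwate, R. D. Yates, and N. Mandayam, "Age and stability trade-offs in remote monitoring systems," arXiv:2606.15746, 2026.

[7] R. Talak and E. H. Modiano, "Age-delay tradeoffs in queueing systems," *IEEE Trans. Inf. Theory*, vol. 67, no. 3, pp. 1743–1758, 2021.

[8] A. El Shafie, "To sense or not to sense," arXiv:1206.6153, 2012.

[9] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Optimizing information freshness in wireless networks: A stochastic geometry approach," *IEEE Trans. Mobile Comput.*, vol. 20, no. 6, pp. 2269–2280, 2021.

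[10] N. Jones and E. Modiano, "Minimizing age of information in spatially distributed random access wireless networks," arXiv:2212.03998, 2022.

[11] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

[12] A. Hasan and J. G. Andrews, "The guard zone in wireless ad hoc networks," *IEEE Trans. Wireless Commun.*, vol. 6, no. 3, 2007.

[13] M. Vu, N. Devroye, and V. Tarokh, "On the primary exclusive region of cognitive networks," *IEEE Trans. Wireless Commun.*, vol. 8, no. 7, 2009.

[14] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, pp. 2637–2650, 2018.

[15] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

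[16] J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems*. Springer, 1998.

[17] M. Haenggi, *Stochastic Geometry for Wireless Networks*. Cambridge Univ. Press, 2012.

[18] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Math. Proc. Cambridge Philos. Soc.*, vol. 58, no. 3, pp. 497–520, 1962.
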